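# Pole Placement by Removal Alone in Age-Structured Branching Populations: A Sharp Barrier and the Exact Contraction Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The poles of an age-structured branching population are the roots of its Euler–Lotka equation, read here as decay rates. We ask which pole configurations age-dependent removal (culling) can produce. The lifetime density is assumed continuous and positive, with a logarithmic derivative that has a finite limit $-\mu_\infty$. We show that $\mu_\infty$ is a sharp barrier. In each closed half-plane strictly to its left, the number and the moduli of the poles are bounded independently of the input. To its right, only the Perron–Frobenius constraints remain. Take any conjugate-symmetric multiset, finite in each left half-plane, whose only real point $\lambda>\mu_\infty$ is simple and strictly leftmost. It is the complete pole set of a removal hazard that tends to infinity with age, and bounded hazards realise it in any prescribed left half-plane. This also solves the inverse problem for Lotka's roots among nonnegative kernels with all exponential moments. For finite offspring variance and a positive Malthusian decay rate $\lambda$, we then compute the exact rate of convergence to the Yaglom limit in total variation. It never exceeds $\lambda$, and when $\lambda>\mu_\infty$ bounded removal attains every value in $(0,\lambda]$.

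**Keywords:** Age-structured populations, Euler–Lotka equation, fundamental limitations, inverse spectral problems, pole placement, quasi-stationary distributions.

## I. Introduction

Conditioned on survival, a subcritical age-structured branching population with a Malthusian parameter settles, under mild conditions, to its Yaglom limit [2], [3]. Arezki and Zemouche [1] take this limit as an operating point and use age-dependent removal to move its decay rate. They prove that inputs admitting their Foster–Lyapunov certificate keep this rate below the transmission barrier $\Lambda=(1-p_0)\mu_\infty$. Here $p_0$ is the probability of a childless death and $\mu_\infty$ is the hazard rate at large ages. Their cost and feedback analyses also depend on the rate $\gamma$ at which the conditioned law approaches equilibrium, and they leave an explicit bound on $\gamma$ open.

The decay rate is only the first root of the Euler–Lotka equation. The other roots, often infinite in number, set the damping and the frequencies of the transient. We therefore study the authority of removal over the whole spectrum, without imposing a certificate. This is a pole placement problem with a severe constraint: the actuator can only multiply a given nonnegative kernel by a nonincreasing function.

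We keep the modelling hypothesis of [1] that a removed individual leaves no offspring. Inputs are open-loop functions of age, and the lifetime density has a regular tail (assumption (A2) below). The uncontrolled population may be subcritical or supercritical.

Three bodies of earlier work are related to ours. The first is spectrum assignment, for finite-dimensional [6] and delay systems [7], where the input has no sign constraint. For nonnegative matrices, the possible nonzero spectra were determined by Boyle and Handelman [8].

The second, and closest, describes the zeros of entire transforms of positive measures, on the line [9] and on the half-line [10], [11]. We must instead prescribe the points where such a transform equals one, with the kernel fixed on an initial interval and its ratio to a given density monotone. Our main tool is modelled on Dickman's function, whose transform has no zeros [12, Ch. III.5], and on the log-concave infinitely divisible densities of Yamazato [13] and Hansen [14].

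The third is the spectral analysis of branching. Expansions of the mean along Lotka's roots are classical [4], and eigenvalues formed as powers of the offspring mean appear in the work of Karlin and McGregor [15]. For age configurations, [2] proves exponential convergence in total variation under a drift condition, at an unspecified rate.

Our results are as follows.

- Start from a Malthusian input that stays bounded away from zero at large ages. All its poles to the right of both $\mu_\infty$ and the decay rate can be replaced by any conjugate-symmetric multiset of nonreal points in that region that is finite in left half-planes. The other poles stay exactly in place, and the input is unchanged up to any prescribed age (Theorem 1).
- The threshold $\mu_\infty$ is sharp (Theorem 2). For a class of plants that includes exponential lifetimes, we list all spectra of inputs that tend to infinity. The inverse problem for Lotka's roots is solved as a consequence (Corollary 1).
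- With finite offspring variance and a positive Malthusian decay rate, we obtain an exact formula for $\gamma$ (Theorem 3).
- Under the same conditions, the poles can be reassigned while the Yaglom limit moves arbitrarily little. For decay rates $\lambda>\mu_\infty$, the reachable contraction rates are exactly $(0,\lambda]$ (Corollary 2).

## II. Preliminaries and problem formulation

### A. Measure-valued plant model

Lifetimes have density $g$, survival function $\bar G$ and hazard $\mu=g/\bar G$. At its natural death an individual is replaced by $\xi$ newborns, where $\xi$ has generating function $h$ and mean $m$. A *removal law* is a measurable, locally bounded function $u:\mathbb R_+\to\mathbb R_+$. An individual of age $a$ is removed at rate $u(a)$ and then has no offspring. We call $u$ *coercive* if $u(a)\to\infty$.

The state $\eta_t\in\mathcal M_p(\mathbb R_+)$ is the finite point measure of the ages. We write $Z$ for its mass, $E$ for the set of nonempty configurations and $\tau$ for the extinction time, and we set
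$$q(t)=\mathbb P_{\delta_0}(\tau>t),\qquad \nu_t^\eta=\mathbb P_\eta(\eta_t\in\cdot\mid\tau>t).$$

Transforms follow the decay-rate convention $\hat f(z)=\int_0^\infty e^{za}f(a)\,da$, and $*$ is convolution on $\mathbb R_+$. The controlled survival function, kernel and tail rate are
$$\bar G_u(a)=\bar G(a)e^{-\int_0^au},\qquad k_u=m\mu\bar G_u,\qquad \beta(u)=\liminf_{a\to\infty}\frac{-\log\bar G_u(a)}{a}.$$
The *spectrum* $\Sigma(u)$ is the multiset of roots of the Euler–Lotka equation
$$\Psi_u(z):=\hat k_u(z)=1,\qquad \operatorname{Re}z<\beta(u).$$
Its points are the *poles* of the plant. We call $u$ *Malthusian* if $\Sigma(u)$ contains a real point, the decay rate $\lambda_0(u)$.

### B. Standing assumptions and prior results

- **(A1)** $g$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and $0<m<\infty$.
- **(A2)** $g$ is $C^1$ at large ages, and $g'/g\to-\mu_\infty$ with $0\le\mu_\infty<\infty$.
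- **(A3)** $\mathbb E[\xi^2]<\infty$.

Assumptions (A1) and (A2) hold throughout, and (A3) is used from Section IV on. Exponential, gamma (shape at least one), hyperexponential and log-normal lifetimes are covered.

By (A2), $\log g(a)=-\mu_\infty a+o(a)$ and $\mu(a)\to\mu_\infty$. Hence $\mu$ is bounded, $\beta(u)\ge\mu_\infty+\liminf u$, and $\bar G_u$ and $k_u$ are $O(e^{-xa})$ for every $x<\beta(u)$.

We shall design kernels and read the input from them. Suppose that $g$ is $C^1$ on $[A,\infty)$, that $k=k_{u_0}$ on $[0,A]$, and that $k$ is positive and locally Lipschitz on $[A,\infty)$. Then $k$ is the kernel of a removal law equal to $u_0$ on $[0,A]$ provided that
$$u:=\frac{g'}{g}-\frac{k'}{k}\ \ge0\qquad\text{a.e. on }(A,\infty).\tag{1}$$

Let $f$ be a locally bounded function on $\mathbb R_+$, with scalar values or values in a Banach space of measures. We say that $f$ has an *expansion of order* $x\le\infty$ if, for every $y<x$,
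$$f(t)=\sum_\zeta Q_\zeta(t)e^{-\zeta t}+O(e^{-yt}),$$
where the sum is finite and the $Q_\zeta$ are polynomials. The terms with $\operatorname{Re}\zeta<y$ are uniquely determined. The numbers $\zeta$ that occur in such terms are the *exponents* of $f$. For scalar $f$ they are the singularities of the meromorphic continuation of $\hat f$ to $\operatorname{Re}z<x$, the singularity at $\zeta$ having order $1+\deg Q_\zeta$. Integrals of measures are understood setwise.

**Fact 1** (Renewal expansions; see [3, Ch. IV], [4], [5, Ch. 7]).

1. If a scalar $f_1$ and a function $f_2$ have expansions of order $x$, so does $f_1*f_2$. Its exponents are among those of $f_1$ and $f_2$.
2. The renewal density $\varrho_u=\sum_{n\ge1}k_u^{*n}$ has an expansion of order $\beta(u)$, whose exponents are the points of $\Sigma(u)$.
3. For bounded measurable $\varphi$, the mean $\mathbb E_{\delta_0}\langle\eta_t,\varphi\rangle$ equals $(\bar G_u\varphi+\varrho_u*(\bar G_u\varphi))(t)$. Its transform is $\widehat{\bar G_u\varphi}/(1-\Psi_u)$.

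Part 1 is checked term by term. Part 2 follows by shifting the inversion contour for $\varrho_u-k_u$, whose transform $\Psi_u^2/(1-\Psi_u)$ is integrable on root-free vertical lines by Plancherel's theorem.

### C. Control problem

**Definition 1** (Perron set). A multiset $\Sigma\subset\mathbb C$ is a *Perron set with leading point $\lambda$* if:

- it is invariant under conjugation and has finitely many points, counted with multiplicity, in each half-plane $\operatorname{Re}z\le x$;
- $\lambda$ is its only real point, and is simple;
- all its other points have real part greater than $\lambda$.

The spectrum of a coercive law is a Perron set. Indeed, $\Psi_u$ is entire and increases from $0$ to $\infty$ on $\mathbb R$, with positive derivative. It satisfies $|\Psi_u(z)|<\Psi_u(\operatorname{Re}z)$ for nonreal $z$. By the Riemann–Lebesgue lemma it tends to zero at infinity in each left half-plane. The spectrum of any Malthusian law has the same properties in the half-planes $\operatorname{Re}z\le x<\beta(u)$.

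We address two questions.

1. Which Perron sets are spectra of removal laws?
2. At a given decay rate, how fast can the conditioned law be made to converge?

## III. Main results: Spectrum assignment and its barrier

### A. Zero-free tails and relocation of roots

The design has three stages. We give the kernel an exactly exponential tail $e^{-ba}$. We then rearrange the roots of the continued transform beyond $\operatorname{Re}z=b$, by a perturbation that is small relative to this tail. Finally we steepen the tail, so that the transform converges everywhere.

The last stage is the delicate one, because cutting off a tail normally creates new roots. The first lemma provides a cutoff that creates none and varies as slowly as we wish.

**Lemma 1** (Slow zero-free cutoff). *Let $L>0$ and $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$. There is a nondecreasing $C^1$ function $\sigma$ on $\mathbb R_+$, zero on $[0,L]$ and tending to infinity, such that*
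$$\sigma'(a)\le\varepsilon_n\quad\text{whenever }\sigma(a)\ge n,$$
*and such that $r(a)=\exp(-\int_0^a\sigma)$ has an entire transform without zeros.*

*Proof.* *Step 1: construction.* Put $a_0=L$. Choose $a_1<a_2<\cdots$ so that the gaps $d_n=a_n-a_{n-1}$ are positive and increasing, and
$$\frac1{d_n}+\frac{e^{(n+1)a_{n-1}}}{a_n}\le\varepsilon_n,\qquad n\ge1.\tag{2}$$
Let $\alpha$ vanish on $[0,L]$, be affine on each $[a_{n-1},a_n]$, and satisfy $\alpha(a_n)=n$. Then $\alpha'\le\varepsilon_0$. Set $\theta(t)=\exp(-\int_0^t\alpha)$.

Since $\theta'=0$ on $[0,L]$, the delay equation
$$a\,r'(a)=(\theta'*r)(a),\qquad r(0)=1,\tag{3}$$
can be solved step by step. Its solution is $C^2$ and equals $1$ on $[0,L]$. Adding $r$ to both sides and integrating gives
$$a\,r(a)=(\theta*r)(a).\tag{4}$$
Thus $r$ has no first zero, and we may define $\sigma=-r'/r$.

*Step 2: two formulas for $\sigma'$.* Fix $a>L$. By (4),
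$$p(t)=\frac{\theta(t)\,r(a-t)}{a\,r(a)}$$
is the density of a random variable $T$ on $[0,a]$. Equation (3) reads
$$\sigma(a)=\mathbb E\,\alpha(T)<\alpha(a).\tag{5}$$
Differentiating (3) gives $r'+ar''=\theta''*r=\theta'*r'+\theta'$. After division by $ar(a)$ this becomes
$$\sigma(a)^2-\frac{\sigma(a)}a-\sigma'(a)=\mathbb E[\alpha(T)^2-\alpha'(T)]=\mathbb E[\alpha(T)\sigma(a-T)]-\alpha(a)p(a).$$
The first equality, (5) and Jensen's inequality yield
$$\sigma'(a)\le\mathbb E\,\alpha'(T).\tag{6}$$
Next, $p'(t)=[\sigma(a-t)-\alpha(t)]p(t)$ and $p(0)=1/a$. Integrating over $[0,a]$ gives $\sigma(a)-1/a=\mathbb E\,\sigma(a-T)-p(a)$. The second equality therefore becomes
$$\sigma'(a)=-\operatorname{Cov}\bigl(\alpha(T),\sigma(a-T)\bigr)+\bigl(\alpha(a)-\sigma(a)\bigr)p(a).\tag{7}$$

*Step 3: monotonicity.* On $(L,2L]$, equation (3) gives $\sigma=(1-\theta)/(ar)$. Since $1-\theta(a)\le(a-L)\alpha(a)$,
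$$\frac{\sigma'}{\sigma}=\frac{\alpha\theta}{1-\theta}-\frac1a+\sigma\ \ge\ \frac{\theta}{a-L}-\frac1a,$$
which is positive just to the right of $L$.

Suppose that $\sigma'$ has a first zero $a>L$. Then $\sigma(a-t)$ is nonincreasing in $t$ while $\alpha(t)$ is nondecreasing, so the covariance in (7) is nonpositive. By (5), $\sigma'(a)>0$, a contradiction. Hence $\sigma$ is nondecreasing. (This is an instance of the log-concavity results of [13], [14].) In particular,
$$p(t)\le e^{\sigma(a)t}/a.\tag{8}$$

*Step 4: growth and slope.* If $\sigma$ were bounded, (8) would force $T\to\infty$ in probability as $a\to\infty$. Then (5) would give $\sigma\to\infty$, which is absurd. So $\sigma$ tends to infinity.

By (6), $\sigma'\le\varepsilon_0$ everywhere. If $n\le\sigma(a)<n+1$ with $n\ge1$, then $a>a_n$ by (5). Combining (6), (8) and (2) gives
$$\sigma'(a)\le1/d_n+\mathbb P(T\le a_{n-1})\le\varepsilon_n.$$

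*Step 5: the transform.* Both $\hat r$ and $\hat\theta$ are entire, and (4) gives $\frac{d}{dz}\hat r=\hat\theta\,\hat r$. Since $\hat r(0)>0$, the function $\hat r$ never vanishes. ∎

The next two lemmas carry out the first two stages.

**Lemma 2** (Exponential tail). *Let $u_0$ be Malthusian with $\liminf_{a\to\infty}u_0(a)>0$, and let $\max\{\lambda_0(u_0),\mu_\infty\}<b<\beta(u_0)$. For every $A$ there is a bounded removal law $u_1$, equal to $u_0$ on $[0,A]$, such that:*

1. *$k_{u_1}(a)=ce^{-ba}$ for large $a$, with $c>0$;*
2. *in $\operatorname{Re}z\le b$, the meromorphic continuation of $1-\Psi_{u_1}$ has the same zeros as $1-\Psi_{u_0}$, with the same multiplicities;*
3. *$\sup_ae^{xa}k_{u_1}(a)\le2\sup_ae^{xa}k_{u_0}(a)$ for every $x\le b$.*

*Proof.* Enlarge $A$ so that $u_0$ and $b+g'/g$ are bounded away from zero on $[A,\infty)$. Write $k_0=k_{u_0}$, and let $\Sigma_0$ be the finite multiset $\Sigma(u_0)\cap\{\operatorname{Re}z\le b\}$. It does not contain $b$. Choose $b'\in(b,\beta(u_0))$ such that $\Sigma(u_0)$ has no point in $b<\operatorname{Re}z\le b'$.

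For $T>A+1$, let $k^T$ equal $k_0$ on $[0,T]$ and $k_0(T)e^{-b(a-T)}$ beyond. The continued transform satisfies
$$\hat k^T(z)-\hat k_0(z)=\frac{k_0(T)e^{zT}}{b-z}-\int_T^\infty e^{za}k_0(a)\,da.$$
As $T\to\infty$, this tends to zero uniformly on $\operatorname{Re}z\le b'$ outside any neighbourhood of $b$.

Consider the functions $a^je^{wa}$, with $w\in\Sigma_0$ and $j$ below the multiplicity of $w$. They are linearly independent on $(A,A+1)$. Hence there is a finite-dimensional space of real functions $\varphi\in C_c^\infty(A,A+1)$ on which $\varphi\mapsto(\hat\varphi^{(j)}(w))_{w,j}$ is a bijection onto the conjugate-symmetric arrays. Choose $\varphi_T$ in this space so that
$$D_T=1-\hat k^T-\hat\varphi_T$$
vanishes on $\Sigma_0$ with at least the required multiplicities. Then $\varphi_T\to0$ in $C^1$.

For large $T$, the kernel $k_1=k^T+\varphi_T$ is therefore positive on $[A,\infty)$, satisfies (1) with a bounded input, and has properties 1 and 3.

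It remains to exclude extra zeros. Outside a large fixed disc, $|1-D_T|<1$ on $\operatorname{Re}z\le b'$ for all large $T$. On the part of the disc in this half-plane, apply Rouché's theorem to $(b-z)D_T$ and $(b-z)(1-\hat k_0)$. The first function has exactly one zero besides $\Sigma_0$, and this zero is real by symmetry.

It is not $b$, where the function equals $-k_0(T)e^{bT}$. It is not below $b$, because $\hat k_1$ has positive derivative on $(-\infty,b)$ and already equals $1$ at $\lambda_0(u_0)$. So it lies to the right of $b$, which proves property 2. ∎

**Lemma 3** (Relocation behind the tail). *Let $u_1$ and $b$ be as in Lemma 2, and let $D_1$ be the continuation of $1-\Psi_{u_1}$. Let $\Sigma$ be a Perron set that agrees with the zeros of $D_1$ on $\operatorname{Re}z\le b$. For every $A$ there is a bounded removal law $u_2$, equal to $u_1$ on $[0,A]$, such that $k_{u_2}\le2k_{u_1}$ and:*

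1. *$e^{ba}k_{u_2}(a)=K+N(a)$, where $K>0$, $N$ is $C^1$ at large ages, and $N$ and $N'$ are $O(e^{-xa})$ for every $x$;*
2. *the zeros in $\mathbb C$ of the continuation $D_2$ of $1-\Psi_{u_2}$ are exactly $\Sigma$.*

*Proof.* *Step 1: the perturbation.* Write $k_1=k_{u_1}$. Enlarge $A\ge1$ so that, on $[A,\infty)$, $k_1=ce^{-ba}$ and $b+g'/g$ is bounded away from zero.

The only singularity of $D_1$ is at $b$, and it has order one. Also $D_1$ tends to $1$ at infinity in each left half-plane, so it has finitely many zeros there. Let $n_w$ be the multiplicity of $w$ in $\Sigma$ minus its multiplicity as a zero of $D_1$. For some $\delta>0$, all points with $n_w\ne0$ satisfy $\operatorname{Re}w>b+2\delta$.

Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set
$$\ell(t)=\sum_wn_w\,\chi(t-L_w)\frac{e^{-wt}}t.$$
Choose $L_w=L_{\bar w}\ge A$ so large that the $i$-th term and its first two derivatives are bounded by $\varepsilon2^{-i}e^{-(\operatorname{Re}w-\delta)t}$, where $0<\varepsilon\le\delta/2$. Then $\ell$ is real and $C^2$, vanishes on $[0,A]$, and satisfies $|\ell^{(j)}(t)|\le\varepsilon e^{-(b+\delta)t}$ for $j\le2$. Define
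$$\psi=\sum_{n\ge1}\frac{(-\ell)^{*n}}{n!},\qquad k_2=k_1-\psi+k_1*\psi.$$

*Step 2: admissibility.* Putting the derivatives on one factor of each convolution gives $|\psi^{(j)}(t)|\le\varepsilon e^{-(b+\delta-\varepsilon)t}$. Hence $k_2-k_1$ is $C^2$, vanishes on $[0,A]$, and satisfies
$$|(k_2-k_1)^{(j)}(a)|\le C\varepsilon e^{-ba},\qquad j\le2,\tag{9}$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$ we obtain $k_1/2\le k_2\le2k_1$, and (1) defines a bounded removal law $u_2$.

*Step 3: the zeros.* Fix $x>b$. Let $F$ be the finite set of points with $n_w\neq0$ and $\operatorname{Re}w\le x+\delta$. The function
$$\ell_x(t)=\ell(t)-\sum_{w\in F}n_w\frac{e^{-wt}-e^{-xt}}t$$
is bounded by a constant times $e^{-xt}$. Frullani's integral gives, for $\operatorname{Re}z<b$,
$$1+\hat\psi(z)=e^{-\hat\ell(z)}=e^{-\hat\ell_x(z)}\prod_{w\in F}\Bigl(\frac{w-z}{x-z}\Bigr)^{n_w}.\tag{10}$$
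The first factor on the right is analytic and nonzero on $\operatorname{Re}z<x$. Since $x$ is arbitrary, $D_2=D_1(1+\hat\psi)$ is meromorphic in $\mathbb C$ with zero multiset $\Sigma$. Its only singularity is at $b$, and has order one.

*Step 4: the tail.* The rational factor in (10) is $1$ plus the transform of an exponential polynomial. The other factor is $1$ plus the transform of $\sum_{n\ge1}(-\ell_x)^{*n}/n!$, which is $O(e^{-yt})$ for every $y<x$. By Fact 1, $\psi$, and then $k_2$, have expansions of infinite order.

By Step 3, the expansion of $k_2$ has the single term $Ke^{-ba}$, and $K\ge c/2$. This proves the bound on $N$. By (9), $N''$ is bounded on $[A,\infty)$. For $a\ge A$ and $s>0$, Taylor's formula gives
$$|N'(a)|\le\frac2s\sup_{t\ge a}|N(t)|+\frac s2\sup_{t\ge a}|N''(t)|.$$
Taking $s=e^{-xa}$ proves the bound on $N'$. ∎

### B. The assignment theorem

**Theorem 1** (Spectrum assignment). *Assume (A1) and (A2). Let $u_0$ be Malthusian with $\liminf_{a\to\infty}u_0(a)>0$, and put $b_0=\max\{\lambda_0(u_0),\mu_\infty\}$. Let $\Sigma$ be any Perron set that agrees with $\Sigma(u_0)$ on $\operatorname{Re}z\le b_0$. Then, for every $A>0$:*

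1. *there is a coercive removal law $u$, equal to $u_0$ on $[0,A]$, with $\Sigma(u)=\Sigma$;*
2. *for every $R>b_0$ there is a bounded removal law $u$, equal to $u_0$ on $[0,A]$, with $\beta(u)=R$ and $\Sigma(u)=\Sigma\cap\{\operatorname{Re}z<R\}$.*

*In both cases $k_u(a)\le Ce^{-b_1a}$, where $C$ and $b_1>b_0$ do not depend on $A$.*

*Proof.* *Step 1: preparation.* Choose $b\in(b_0,\beta(u_0))$ such that neither $\Sigma$ nor $\Sigma(u_0)$ has a point in $b_0<\operatorname{Re}z\le b$. Lemmas 2 and 3 provide $u_2$, $K$, $N$ and $D_2$. The function
$$\Phi(s):=K+s-s\hat N(s)=s\,D_2(b+s)$$
is entire, with zero multiset $\Sigma-b$. Its only real zero is negative, and $\Phi(0)=K$. Therefore
$$\Phi>0\quad\text{on }[0,\infty).\tag{11}$$

*Step 2: the kernel and its roots.* Take $r$ and $\sigma$ from Lemma 1, with parameters to be chosen, and set
$$f=Kr-r'+N+N*r',\qquad k(a)=e^{-ba}f(a).$$
On $[0,L]$ we have $k=k_{u_2}$. The transform of $r'$ is $-1-s\hat r(s)$, so
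$$1-\hat k(b+s)=-\hat r(s)\,\Phi(s),\qquad s\in\mathbb C.$$
As $\hat r$ has no zeros, the roots of $\hat k=1$ are exactly $\Sigma$. It remains to make $k$ the kernel of a removal law.

*Step 3: slow variation.* Fix $\delta=\min\{1/2,(b-b_0)/4\}$. We claim that $(\varepsilon_n)$ can be chosen so that, for all large $L$ and all $a\ge L$,
$$\Bigl|\frac{f(a)}{r(a)}-\Phi(s)\Bigr|+\Bigl|\frac{f'(a)}{r(a)}+s\,\Phi(s)\Bigr|\le\delta\,\Phi(s),\qquad s=\sigma(a).\tag{12}$$

Take $L\ge\max\{A,1/\varepsilon_0\}$ in the range where $N$ is $C^1$. Then $f'=Kr'-r''+N'+N*r''$ on $[L,\infty)$.

Suppose that $n\le s<n+1$, and put $\varepsilon=\varepsilon_{\max\{n-1,0\}}$. For $n\ge1$, $\sigma$ needs a time at least $1/\varepsilon$ to climb from $n-1$ to $n$. So for every $n\geq0$,
$$a\ge1/\varepsilon,\qquad 0\le\sigma'\le\varepsilon\ \text{ on }[a-1/\varepsilon,a].$$
We have $r'=-\sigma r$ and $r''=(\sigma^2-\sigma')r$. It follows that, for fixed $t\ge0$ and $j=0,1,2$,
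$$\frac{r^{(j)}(a-t)}{r(a)}-(-s)^je^{st}\longrightarrow0\qquad(\varepsilon\to0),$$
uniformly in all other choices. For $0\le t\le a$ we also have
$$\frac{|r^{(j)}(a-t)|}{r(a)}\le(n+2)^2e^{(n+1)t},\qquad\frac1{r(a)}\le e^{(n+1)a}.$$

The functions $N$ and $N'$ decay faster than any exponential. By dominated convergence, the left side of (12) is at most a quantity $e_n(\varepsilon)$ that depends only on $n,\varepsilon,K,N$ and tends to zero with $\varepsilon$. By (11), we can choose the sequence $(\varepsilon_n)$ so that
$$e_n(\varepsilon_{\max\{n-1,0\}})\le\delta\min_{[n,n+1]}\Phi\qquad\text{for all }n\ge0.$$
This proves (12).

*Step 4: the input.* By (12), on $[L,\infty)$,
$$\frac12\le\frac f{r\,\Phi(\sigma)}\le\frac32,\qquad\frac{-f'}{r\,\Phi(\sigma)}\ge\sigma-\delta.$$
Thus $k>0$ there, and
$$-k'/k\ge b-2\delta+\tfrac23\sigma.\tag{13}$$
Take $L$ so large that $g'/g\ge-\mu_\infty-\delta$ on $[L,\infty)$. The input (1) is then continuous on $(L,\infty)$, locally bounded, and at least $\delta+\frac23\sigma$. It is nonnegative and coercive, which proves part 1.

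*Step 5: the uniform bound and bounded inputs.* Put $C_0=\sup_ae^{ba}k_{u_0}(a)$. On $[0,L]$ we have $k\le4C_0e^{-ba}$. By (13), $k\le4C_0e^{-(b-2\delta)a}$ everywhere.

For part 2, apply Lemma 2 to the coercive law just built, with $R$ in place of $b$. Property 3 of that lemma preserves the kernel bound, with $C=8C_0$ and $b_1=\min\{b-2\delta,R\}$. ∎

**Remark 1** (A one-pole design). For exponential lifetimes of rate $\mu$ and $c_0>0$, Step 2 can be applied directly to the input $u\equiv c_0$, with $b=\mu+c_0$, $K=m\mu$ and $N=0$. It gives
$$u=c_0+\sigma-\frac{\sigma'}{m\mu+\sigma},$$
which is nonnegative if $\varepsilon_0\le c_0m\mu$. The function $\Psi_u$ is entire and takes the value $1$ only at $(1-m)\mu+c_0$.

### C. The barrier

By Theorem 1, whether a Perron set is assignable depends only on its leading point and on its finitely many points in $\operatorname{Re}z\le\mu_\infty$. The next theorem shows that $\mu_\infty$ cannot be lowered.

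**Theorem 2** (Sharp barrier). *Assume (A1) and (A2).*

1. *For every $x<\mu_\infty$ there are finite constants $n_x$ and $\rho_x$ such that every removal law has at most $n_x$ poles in $\operatorname{Re}z\le x$, all of modulus at most $\rho_x$.*
2. *Fix $\lambda\in\mathbb R$. All Perron sets with leading point $\lambda$ are spectra of coercive removal laws if and only if $\lambda\ge\mu_\infty$ and*
$$m\int_0^\infty e^{\lambda a}g(a)\,da>1.\tag{14}$$
*Condition (14) is automatic when $\lambda>\mu_\infty$.*
3. *Suppose that $e^{\mu_\infty a}g(a)$ is nonincreasing, as for exponential and hyperexponential lifetimes. A Perron set is then the spectrum of a coercive removal law if and only if its leading point satisfies (14) and its other points have real part greater than $\mu_\infty$.*

*Proof.* *Part 1.* Fix $x'\in(x,\mu_\infty)$. Write $e^{-\int_0^au}=\mathbb P(U>a)$ for a random variable $U\in(0,\infty]$. Then
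$$\Psi_u(z)=\mathbb E\int_0^Ume^{za}g(a)\,da.$$
The family $\{g1_{[0,T)}:0\le T\le\infty\}$ is compact in $L^1(e^{x'a}da)$, so the Riemann–Lebesgue lemma holds uniformly over it. Hence there is $\rho_x$, independent of $u$, such that $|\Psi_u(z)|\le1/2$ whenever $\operatorname{Re}z\le x'$ and $|z|\ge\rho_x$.

The functions $\Psi_u$ are also uniformly bounded on $\operatorname{Re}z<x'$. If the number of poles in $\operatorname{Re}z\le x$ were unbounded, the theorems of Montel and Hurwitz would give a sequence of these functions converging to the constant $1$. This contradicts the bound $1/2$.

*Part 2.* A coercive law with decay rate $\lambda$ satisfies $1=\Psi_u(\lambda)<m\int e^{\lambda a}g$, so (14) is necessary. If $\lambda<x<\mu_\infty$, part 1 excludes every Perron set with a point of real part $x$ and modulus above $\rho_x$. So $\lambda\ge\mu_\infty$ is necessary too.

Conversely, assume (14). Choose $c>\max\{0,\lambda-\mu_\infty\}$ with $m\int e^{(\lambda-c)a}g<1$, and let $u_0=c1_{[T,\infty)}$. Then $\beta(u_0)>\lambda$. The value $\Psi_{u_0}(\lambda)$ is continuous in $T$, is below $1$ at $T=0$, and tends to the left side of (14) as $T\to\infty$. Hence $\lambda_0(u_0)=\lambda$ for some $T$.

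If $\lambda\ge\mu_\infty$, then $b_0=\lambda$, and every Perron set with leading point $\lambda$ meets the hypothesis of Theorem 1. For $\lambda>\mu_\infty$ the integral in (14) is infinite.

*Part 3.* Let $x\le\mu_\infty$ and $x<\beta(u)$. The function $F(a)=e^{xa}k_u(a)$ is continuous, positive, nonincreasing and integrable. For $\omega>0$,
$$\operatorname{Im}\Psi_u(x+i\omega)=\int_0^\infty\frac{1-\cos\omega a}{\omega}\,d(-F)(a)>0.$$
So no nonreal pole lies in $\operatorname{Re}z\le\mu_\infty$. Together with the necessity of (14), this proves the direct implication. It also shows that the law $u_0$ built above has no pole other than $\lambda$ in $\operatorname{Re}z\le b_0$. Theorem 1 then gives the converse. ∎

**Corollary 1** (Inverse problem for Lotka's roots). *A multiset is the set of all roots of $\int_0^\infty e^{za}k(a)\,da=1$, for some nonzero nonnegative $k\in L^1$ with all exponential moments finite, if and only if it is a Perron set.*

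*Proof.* Necessity is the argument following Definition 1. For sufficiency, fix any plant satisfying (A1) and (A2), and translate the set until its leading point exceeds $\mu_\infty$. Apply part 2 of Theorem 2. Multiplying the resulting kernel by an exponential undoes the translation. ∎

## IV. The conditioned flow: modes, contraction rate, and reachable performance

The poles describe the first moment. We now pass to the law of the whole population. Write $d_{\rm TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.

### A. A limit for all open-loop protocols

**Proposition 1.** *For every deterministic, locally bounded removal hazard, which may depend on time as well as on age,*
$$d_{\rm TV}\bigl(\nu_t^{\delta_0},\nu_t^{2\delta_0}\bigr)\ge q(t)/8,\qquad t\ge0.$$

*Proof.* Choose $s\in(0,1)$ with $\nu_t^{\delta_0}(s^Z)=1/2$. Given that at least one of two independent lineages survives, both survive with probability $\pi=q/(2-q)\ge q/2$. Hence
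$$\nu_t^{2\delta_0}(s^Z)=\frac{1-\pi}2+\frac\pi4=\frac12-\frac\pi4.$$
Since $0\le s^Z\le1$, the distance is at least $\pi/4$. ∎

Thus the conditioned flow cannot forget its initial state faster than the population dies out.

### B. The exact contraction rate

When all the laws $\nu_t^\eta$ have a common limit $\nu_Y(u)$, define
$$\gamma(u)=\sup\bigl\{\gamma:\ d_{\rm TV}(\nu_t^\eta,\nu_Y(u))=O(e^{-\gamma t})\ \text{for every }\eta\in E\bigr\}.$$

For a complex measure $M$ on $\mathcal M_p(\mathbb R_+)$, put $\|M\|=\int(1+Z)\,d|M|$. Define the product of two such measures as the image of their tensor product under addition of configurations. The measures of finite norm then form a commutative Banach algebra. Its unit $\mathbf 1$ is the point mass at the empty configuration.

**Theorem 3** (Modes and contraction rate). *Assume (A1)–(A3), and let $u$ be Malthusian with $\lambda=\lambda_0(u)>0$.*

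1. *Let $n\ge2$ be an integer with $\mathbb E[\xi^n]<\infty$. For every $\eta\in E$, the function $t\mapsto\mathbb P_\eta(\eta_t\in\cdot)-\mathbf 1$ has an expansion of order $\min\{\beta(u),n\lambda\}$ in the norm $\|\cdot\|$. Its exponents are finite sums of poles, with repetitions allowed. For $\eta=\delta_0$, every pole with real part below that order is an exponent.*
2. *The common limit $\nu_Y(u)$ exists, and, with $\min\emptyset=\infty$,*
$$\gamma(u)=\min\Bigl\{\lambda,\ \ \beta(u)-\lambda,\ \min_{w\in\Sigma(u)\setminus\{\lambda\}}\operatorname{Re}w-\lambda\Bigr\}>0.\tag{15}$$

*Proof.* *Step 1: a renewal equation for the law.* Put $W_t=\mathbb P_{\delta_0}(\eta_t\in\cdot)-\mathbf 1$. By Fact 1,
$$\|W_t\|=2q(t)+\mathbb E Z_t\le3\,\mathbb EZ_t=O(e^{-\lambda t}).\tag{16}$$
Let $J_t$ be the point mass at the configuration $\delta_t$, minus $\mathbf 1$. Let
$$H_t=m^{-1}\bigl[h(\mathbf 1+W_t)-\mathbf 1\bigr]-W_t.$$
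Conditioning on the fate of the ancestor gives $W=\bar G_uJ+k_u*(W+H)$. Therefore
$$W=\bar G_uJ+\varrho_u*(\bar G_uJ+H).\tag{17}$$
For an ancestor of age $a$, the corresponding measure is
$$W_t^a=\frac{\bar G_u(a+t)}{\bar G_u(a)}J_{a+t}+\int_0^t\frac{k_u(a+s)}{\bar G_u(a)}(W+H)_{t-s}\,ds.\tag{18}$$
By the branching property, the law started from $\sum_i\delta_{a_i}$ is $\prod_i(\mathbf 1+W_t^{a_i})$.

*Step 2: the nonlinear term.* For every $j\ge0$,
$$\Bigl\|(\mathbf 1+W_t)^j-\sum_{i<n}\binom jiW_t^i\Bigr\|\le(n+2)\bigl(j\|W_t\|\bigr)^n,$$
where $W_t^i$ denotes the $i$-th power. If $j\|W_t\|\le1$, this follows by summing the remaining binomial terms. Otherwise it follows from the triangle inequality and $\|(\mathbf 1+W_t)^j\|=1+j\,\mathbb EZ_t$. Averaging over $j=\xi$ gives
$$H_t=\sum_{2\le i<n}\frac{h^{(i)}(1)}{m\,i!}W_t^i+O(\|W_t\|^n).\tag{19}$$

*Step 3: proof of part 1.* Let $\Gamma$ be the set of nonempty finite sums of poles. All its points have real part at least $\lambda$. By (16), $W$ has an expansion of order $\lambda$, with no terms.

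Suppose that $W$ has an expansion of order $x\ge\lambda$ with exponents in $\Gamma$. Multiplying out shows that each power $W^i$, $i\ge2$, has one of order $x+\lambda$ with exponents in $\Gamma$. By (19), (17) and Fact 1, $W$ then has such an expansion of order $\min\{x+\lambda,n\lambda,\beta(u)\}$. Finitely many repetitions reach the stated order. Formula (18) and the product formula extend the result to every $\eta\in E$.

Given a pole $w$, linear independence of exponentials provides a bounded real $\varphi$ with
$$\widehat{\bar G_u\varphi}(w)\ne0,\qquad\text{and}\qquad\widehat{\bar G_u\varphi}(\lambda)=0\ \text{ if }w\ne\lambda.\tag{20}$$
Integration of $\langle\cdot,\varphi\rangle$ is continuous for $\|\cdot\|$. By part 3 of Fact 1, $w$ is an exponent of $W_t(\langle\cdot,\varphi\rangle)$. It is therefore an exponent of $W$ whenever its real part is below the order of the expansion.

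*Step 4: convergence.* Let $\gamma^*$ be the right side of (15). It is positive by Section II-C. Take $n=2$ and $\lambda<x<\lambda+\gamma^*$. The only point of $\Gamma$ with real part below $\lambda+\gamma^*$ is $\lambda$, and its polynomial coefficient is constant by (16). Thus
$$W_t=e^{-\lambda t}M+O(e^{-xt}).$$
The restriction $M|_E$ is nonnegative. It is nonzero, because Fact 1 gives
$$M(\langle\cdot,\varphi\rangle)=\widehat{\bar G_u\varphi}(\lambda)/\Psi_u'(\lambda)\tag{21}$$
for all bounded $\varphi$. Set $\nu_Y=M|_E/M(E)$ and
$$v(a)=\frac1{\bar G_u(a)}\int_0^\infty e^{\lambda s}k_u(a+s)\,ds>0.$$
By (18) and the product formula,
$$\mathbb P_\eta(\eta_t\in\cdot)-\mathbf 1=\langle\eta,v\rangle e^{-\lambda t}M+O(e^{-xt}).\tag{22}$$
Restricting to $E$ and normalising shows that $\nu_t^\eta\to\nu_Y$ and that $\gamma(u)\ge\gamma^*$.

*Step 5: optimality.* Suppose that convergence holds at a rate $\gamma>0$ from both $\delta_0$ and $2\delta_0$. Since $q(t)\sim M(E)e^{-\lambda t}$, Proposition 1 gives $\gamma\le\lambda$.

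The law $\nu_t^{\delta_0}$ gives mass at least $\bar G_u(t)/q(t)$ to the configuration $\delta_t$. The limit $\nu_Y$ charges at most countably many of these configurations. By continuity of $\bar G_u$, we get $\bar G_u(t)=O(e^{-(\lambda+\gamma)t})$, so $\gamma\le\beta(u)-\lambda$.

By these two bounds and part 1, $W_t|_E-q(t)\nu_Y$ has an expansion of order $\lambda+\gamma$ in $\|\cdot\|$. It is $O(e^{-(\lambda+\gamma)t})$ in total variation, so this expansion has no terms. It is therefore $O(e^{-xt})$ in $\|\cdot\|$ for every $x<\lambda+\gamma$.

Let $w\ne\lambda$ be a pole, and take $\varphi$ as in (20). By (21), $\nu_Y(\langle\cdot,\varphi\rangle)=0$. Hence $\mathbb E_{\delta_0}\langle\eta_t,\varphi\rangle=O(e^{-xt})$ for all $x<\lambda+\gamma$. The transform of this mean is singular at $w$, so $\operatorname{Re}w\ge\lambda+\gamma$. Thus $\gamma\le\gamma^*$. ∎

### C. Reachable contraction rates

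**Corollary 2.** *Assume (A1)–(A3).*

1. *For every $\lambda>\mu_\infty$,*
$$\{\gamma(u):u\text{ bounded and Malthusian},\ \lambda_0(u)=\lambda\}=(0,\lambda].$$
2. *If $\lambda_0(u_0)>0$ in Theorem 1, then the laws $u$ constructed in either part of that theorem satisfy*
$$d_{\rm TV}\bigl(\nu_Y(u),\nu_Y(u_0)\bigr)\to0\qquad(A\to\infty).$$

*Proof.* *Part 1.* Formula (15) gives one inclusion. For the other, let $0<\gamma\le\lambda$ and take $u_0$ from the proof of part 2 of Theorem 2. Apply part 2 of Theorem 1 with $\Sigma=\{\lambda\}$ and $R=\lambda+\gamma$. By (15), the resulting law has contraction rate $\gamma$.

*Part 2.* Put $\lambda=\lambda_0(u_0)=\lambda_0(u)$. Since $e^{\lambda t}\varrho_u(t)$ has a positive limit, (17) shows that $\nu_Y(u)$ is the normalised restriction to $E$ of
$$I(u)=\int_0^\infty e^{\lambda t}\bigl(\bar G_u(t)J_t+H_t\bigr)\,dt.$$
The integrands for $u$ and $u_0$ agree on $[0,A]$. It suffices to dominate them by an integrable function independent of $A\ge1$.

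We have $\bar G_u=k_u/(m\mu)$ and $1/\mu(a)=e^{o(a)}$ as $a\to\infty$. The kernel bound of Theorem 1 therefore gives $\bar G_u(t)\le Ce^{-b_2t}$ with $b_2>\lambda$, uniformly in $A$.

Next, $e^{\lambda t}\varrho_u(t)$ is the renewal density of the probability density $e^{\lambda a}k_u(a)$. Its integral over any unit interval is at most one plus its integral over $[0,1]$, which does not depend on $A$. By Fact 1, (16) then holds uniformly in $A$. Finally, (19) with $n=2$ gives $\|H_t\|\le Ce^{-2\lambda t}$, also uniformly. Hence $I(u)\to I(u_0)$. ∎

For decay rates beyond $\mu_\infty$, the obstruction in Proposition 1 is thus the only upper limit on the contraction rate. Part 2 separates two design tasks. One may first choose $u_0$ to place the equilibrium, and then assign the poles beyond $b_0$ with an arbitrarily small change of that equilibrium.

## V. Numerical illustration: foot-and-mouth surveillance

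The calibration of [1], [2] has $g(a)=\mu_\infty^2ae^{-\mu_\infty a}$ with $\mu_\infty=0.25\ \mathrm d^{-1}$, and Poisson offspring of mean $m=0.8208$. Assumptions (A1)–(A3) hold, and
$$\lambda_0(0)=\mu_\infty(1-\sqrt m)=0.0235\ \mathrm d^{-1}.$$

*The proportional family.* Let $u=c\mu$, so that $\beta(u)=(1+c)\mu_\infty$. Put $s=1+c-z/\mu_\infty$. A change of variable for real $s$, followed by analytic continuation, gives
$$\Psi_{c\mu}(z)=m\int_0^\infty te^{-t}\,s^{-2}(1+t/s)^c\,dt,\qquad\operatorname{Re}s>0.$$
This tends to infinity as $s\downarrow0$, so $c\mu$ is Malthusian.

If $\phi=\arg s\in(0,\pi/2)$, the integrand has argument in $[-(2+c)\phi,-2\phi]$. For $c\le2$ this sector is convex and does not contain $1$. So there are no nonreal poles.

Since $\mu\le\mu_\infty$, comparison with constant removal gives $\lambda_0(c\mu)\le\lambda_0(0)+c\mu_\infty$. Hence $2\lambda_0(c\mu)\le\beta(c\mu)$ when $c\le2\sqrt m-1$, and (15) yields
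$$\gamma(c\mu)=\lambda_0(c\mu),\qquad0\le c\le2\sqrt m-1\approx0.812.$$
This range contains the whole certifiable interval $c<0.1199$ of [1]. For the calibrated model, the contraction rate asked for there equals the decay rate.

*Constant and shaped removal.* For $u\equiv c_0$, the only pole is $\lambda=\lambda_0(0)+c_0$, and $\beta(u)-\lambda=\mu_\infty\sqrt m$. The contraction rate therefore saturates at $0.2265\ \mathrm d^{-1}$, however large $c_0$ is.

For $c_0>0$, apply part 2 of Theorem 1 to this input, with $\Sigma=\{\lambda\}$ and $R>\max\{2\lambda,\mu_\infty\}$. The result is a bounded law with $\gamma=\lambda$. For this plant, the optimum $\gamma=\lambda$ is thus attained at every decay rate $\lambda\ge\lambda_0(0)$.

**Table I.** Decay and contraction rates, in $\mathrm d^{-1}$. The decay rate $0.0390$ is taken from [1].

| Actuator | $\lambda_0$ | $\gamma$ |
|---|---|---|
| none | 0.0235 | 0.0235 |
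| proportional, $c=0.1199$ | 0.0390 | 0.0390 |
| constant | 0.5 | 0.2265 |
| shaped (Theorem 1) | 0.5 | 0.5 |
| constant | 1 | 0.2265 |
| shaped (Theorem 1) | 1 | 1 |

## VI. Conclusions and Prospects

Under (A1) and (A2), the authority of removal over the Euler–Lotka spectrum changes at the natural tail rate $\mu_\infty$. In half-planes strictly to its left, the poles obey bounds that no input can remove. To its right, and beyond the decay rate, they can be assigned subject only to the conditions that define a Perron set. With finite offspring variance and a positive Malthusian decay rate, the poles and the tail rate determine the contraction rate through (15).

The results have three limitations.

1. *They are asymptotic.* The design may act only at very large ages, it uses exact knowledge of $g$ and $m$, and it gives no bound on the prefactors of the exponentials.
2. *They concern the conditioned flow itself.* The inputs need not be certifiable in the sense of [1], so the bound $\Lambda$ proved there is unaffected. We make no claim about the Fleming–Viot estimator.
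3. *They are open-loop.* Proposition 1 uses independence of lineages under a common input, and it does not cover feedback.

Two questions remain. The first is to describe the finite pole configurations in $\operatorname{Re}z\le\mu_\infty$ for plants outside part 3 of Theorem 2. By Theorem 1, this would complete the list of spectra of coercive laws. The second is to find the smallest transient prefactor compatible with a given spectrum and a given bound on the input.
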